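# RANK FRONTIERS FOR SHARED LINEAR ENCODERS: ARBITRARY OVERLAPS AND ANY NUMBER OF MODALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an explicit formula for the least information lost by a shared rank-$p$ linear encoder with paired task filters. It holds for every overlap spectrum, number of outputs, rank and noise level, and for any number of exchangeable, possibly correlated, Gaussian modalities. Earlier closed forms required independent modalities together with equal overlaps, two outputs, or disjoint filters. For two independent modalities, an optimal encoder spends single rank units on the most overlapping outputs and mixes other outputs in nested pairs. The loss is convex in the number of pairs, which extends the known pairing-to-spreading threshold to all spectra. With three or more modalities, one water-filling step completes the formula. Without the paired-filter assumption, computing the frontier is NP-hard even for two independent modalities. All results concern the population linear–Gaussian model.

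## 1 INTRODUCTION

### 1.1 SHARED LINEAR ENCODING WITH UNEQUAL OVERLAPS

An encoder shared by several modalities must fit all of their task filters into one subspace. Anonymous (2026), which we call *the source paper*, determined the resulting information loss for two independent modalities whose principal cosines all equal $s$. Its main result, Proposition 2, shows that the optimum gives zero, one or two rank units to each output. The allocation switches from pairing to spreading at $s^\star=1+\sigma^2-\sqrt{\sigma^2(\sigma^2+2)}$.

The source paper also shows that allocating rank output by output can be suboptimal when the cosines differ. It solves two outputs and leaves three or more as a nonconvex matrix program. Its Remark 1 excludes dependent modalities and three or more overlapping filter banks. We solve the first problem completely, and the other two for exchangeable modalities.

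The key step is to express the loss through the singular values of a product of three matrices with known singular values. A theorem of Klyachko replaces that product by a sum, and the sum can be optimized exactly.

### 1.2 MAIN CONTRIBUTIONS

1. **The full paired-filter frontier.** Theorem 1 expresses the global optimum for $r$ outputs as the least of at most $r+1$ explicit numbers.
2. **An allocation law for every spectrum.** In the source paper's model, Corollary 1 identifies which outputs are mixed, what mixing gains, and when spreading is optimal. Proposition 1 constructs an optimal encoder.
3. **A computational boundary.** Theorem 2 proves NP-hardness for unpaired filters.

Table 1: Comparison with the source paper.

| Setting | Source paper | This paper |
|---|---|---|
| Two independent modalities | Closed form for equal cosines or $r=2$ | Closed form for all cosines and all $r$ |
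| Three or more modalities | Disjoint filters | Any common overlap spectrum |
| Dependent modalities | No frontier | Any nondegenerate equicorrelation |
| Unpaired filters | Bounds and one planar family | NP-hard |

**Scope.** The modalities have equal weights, and every two of them have the same correlation and the same filter overlaps.

**Related work.** Section 4 credits the tools and separates them from the new steps.

## 2 THEORETICAL FOUNDATION

### 2.1 WHAT CLASSICAL MATRIX THEORY SUPPLIES

Matrices are real and projectors are orthogonal. For symmetric $H$, $\operatorname{spec}H$ lists its eigenvalues in nonincreasing order. We write $t_+=\max\{t,0\}$, and $\operatorname{clip}_{[l,u]}t$ for the point of $[l,u]$ nearest to $t$. We use four published results on $r\times r$ matrices.

* **(F1) Products and sums** (Klyachko, 2000; real case in Alekseev et al., 2001, Theorem 4.2). Fix $\mu^1,\mu^2,\mu^3,x\in\mathbb R^r$. There are invertible $T_j$ with log singular values $\mu^j$ such that $T_1T_2T_3$ has log singular values $x$ if and only if there are symmetric $H_j$ with eigenvalues $\mu^j$ such that $H_1+H_2+H_3$ has eigenvalues $x$.
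* **(F2) Convexity** (Fulton, 2000, Theorems 1 and 3). The triples $(\operatorname{spec}H_1,\operatorname{spec}H_2,\operatorname{spec}(H_1+H_2))$, for symmetric $H_1,H_2$, form a convex set.
* **(F3) Lidskii's theorem** (Bhatia, 1997, Section III.4). For symmetric $H,Z$, the vector $w=\operatorname{spec}H-\operatorname{spec}Z$ is majorized by $\operatorname{spec}(H-Z)$. Hence $\operatorname{tr}\phi(H-Z)\ge\sum_i\phi(w_i)$ for every convex $\phi:\mathbb R\to\mathbb R$.
* **(F4) Two projectors** (Jordan's decomposition; see Halmos, 1969). For any two projectors, $\mathbb R^r$ is an orthogonal sum of common invariant lines and planes, and both projectors have rank one on each plane.

### 2.2 THE COMMON-TARGET FRONTIER

Let $M\ge2$ and $n=M-1$. The modalities $X_1,\dots,X_M\in\mathbb R^d$ are centered and jointly Gaussian. They satisfy $\operatorname{Cov}X_m=I$ and $\operatorname{Cov}(X_m,X_{m'})=\rho I$ for $m\ne m'$, where $-1/n<\rho<1$. The filters $U_m\in\mathbb R^{d\times r}$ have orthonormal columns and are *paired*:

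$$U_m^\top U_{m'}=C=\operatorname{diag}(s_1,\dots,s_r)\quad(m\ne m'),\qquad 1>s_1\ge\dots\ge s_r>-1/n.$$

The bounds on $s_i$ say exactly that the $Mr$ filter columns are linearly independent. The target is

$$Y=\sum_{m=1}^M U_m^\top X_m+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_r),$$

with independent noise and $\sigma^2>0$. For $0\le p\le Mr$, the frontier is

$$\Delta_p^\star=\min_{W\in\mathbb R^{d\times p},\ W^\top W=I}\Big\{I\big((U_m^\top X_m)_m;Y\big)-I\big((W^\top X_m)_m;Y\big)\Big\}.$$

The source paper's main model is $M=2$, $\rho=0$, $s_r\ge0$. Define

$$\gamma_+=\frac{M(1+n\rho)}{\sigma^2},\qquad \gamma_-=\frac{M(1-\rho)}{\sigma^2},\qquad c_\pm=\tfrac12\log(1+\gamma_\pm),\qquad \underline c=\min\{c_+,c_-\},$$

$$\alpha_i=c_+-c_-+\tfrac12\log\frac{1+ns_i}{n(1-s_i)},\qquad \Delta_0^\star=\tfrac12\sum_{i=1}^r\log\Big(1+\frac{M(1+n\rho s_i)}{\sigma^2}\Big).$$

The vector $\alpha$ is nonincreasing, and $\Delta_0^\star$ is the loss at rank zero. The frontier is built from two operations on $\alpha$.

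**Nested pairing.** For integers $0\le a,b\le r$, put

$$y_i=\alpha_i-c_+\mathbf 1\{i\le a\}+c_-\mathbf 1\{i>r-b\}.$$

Let $h=\min\{a,r-b\}$, $h'=\max\{a,r-b\}$ and $k=\min\{a,b,r-a,r-b\}$. The *pairs of* $(a,b)$ are $(i,i')=(h+1-j,\,h'+j)$ for $1\le j\le k$. On each pair set

$$\tau=\operatorname{clip}_{[0,\underline c]}\frac{y_{i'}-y_i}{2},\qquad x^{a,b}_i=y_i+\tau,\qquad x^{a,b}_{i'}=y_{i'}-\tau. \tag{1}$$

At every other index set $x_i^{a,b}=y_i$.

**Water-filling.** Call an integer $a$ *admissible* if $(p-nr)_+\le a\le\min\{p,r\}$. Write $p-a=nb+\ell$ with integers $b\ge0$ and $0\le\ell<n$, and put

$$\eta=-\tfrac12\log\Big(1-\frac{\ell}{n}\big(1-e^{-2c_-}\big)\Big)\in[0,c_-).$$

If $\ell=0$, which always holds for $M=2$, let $z=x^{a,b}$. Otherwise $b<r$, and we let

$$z_i=\operatorname{clip}_{[x_i^{a,b},\,x_i^{a,b+1}]}\lambda,\qquad\text{with $\lambda$ chosen so that }\sum_i\big(z_i-x_i^{a,b}\big)=\eta. \tag{2}$$

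Lemma 4 shows that these intervals are nonempty. Their lengths sum to $c_-$, so $z$ exists and is unique.

**Theorem 1 (Global paired-filter rank frontier).** *For every $0\le p\le Mr$, the minimum loss over all shared rank-$p$ encoders is $\Delta_p^\star=\min_{a\text{ admissible}}L_p(a)$, where*

$$L_p(a)=\Delta_0^\star-\frac{ac_++bc_-+\eta}{2}+\frac12\sum_{i=1}^r\log\frac{\cosh z_i}{\cosh\alpha_i}. \tag{3}$$

The proof uses four lemmas. Put $D_+=(I+nC)/M$ and $D_-=n(I-C)/M$, so that $D_++D_-=I$. Define

$$S(A,B)=I+\gamma_+D_+^{1/2}(I-A)D_+^{1/2}+\gamma_-D_-^{1/2}(I-B)D_-^{1/2}.$$

**Lemma 1 (Two-matrix reduction).** *$\Delta_p^\star$ is the minimum of $\frac12\log\det S(A,B)$ over admissible $a$, rank-$a$ projectors $A$, and symmetric $B$ whose nonzero eigenvalues are $b$ ones and, if $\ell>0$, one $\ell/n$.*

*Proof.* Appendix A.

For $0\le\eta\le c_-$, let $\mathcal X(a,b,\eta)$ be the set of matrices $H-c_+A+F$ of the following form. The matrix $H$ is symmetric with spectrum $\alpha$, and $A$ is a rank-$a$ projector. The matrix $F$ is symmetric with eigenvalues $c_-$ ($b$ times), $\eta$ (once, omitted if $\eta=0$), and otherwise zero.

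**Lemma 2 (Additive form).** *For fixed admissible $a$, the values of $\frac12\log\det S(A,B)$ in Lemma 1 are exactly the numbers obtained from (3) by replacing $z$ with the spectrum of a matrix in $\mathcal X(a,b,\eta)$.*

*Proof.* Put $E_\pm=e^{2c_\pm}D_\pm$ and

$$G_+=I-(1-e^{-2c_+})A,\qquad G_-=I-(1-e^{-2c_-})B,\qquad T=G_+^{1/2}\,e^{\operatorname{diag}\alpha}\,G_-^{-1/2}.$$

Since $D_++D_-=I$ and $E_+^{1/2}=e^{\operatorname{diag}\alpha}E_-^{1/2}$,

$$S=E_+^{1/2}G_+E_+^{1/2}+E_-^{1/2}G_-E_-^{1/2}=E_-^{1/2}G_-^{1/2}(I+T^\top T)G_-^{1/2}E_-^{1/2}.$$

Let $x$ list the log singular values of $T$. Then $\det S=\det E_-\det G_-\prod_i2e^{x_i}\cosh x_i$. Also

$$\det G_-=e^{-2(bc_-+\eta)},\qquad \sum_i(x_i-\alpha_i)=-ac_++bc_-+\eta.$$

At $A=B=0$ we have $x=\alpha$ and $\det S=e^{2\Delta_0^\star}$. Dividing the two determinants gives (3) with $x$ in place of $z$.

The log singular values of the three factors of $T$ are the eigenvalues of $-c_+A$, $H$ and $F$. Conversely, take any product of three matrices with these singular values. Apply a singular value decomposition to the middle factor, absorb its orthogonal parts into the outer factors, and take their polar decompositions. The product then has the singular values of $R_1e^{\operatorname{diag}\alpha}R_3$, where $R_1,R_3\succ0$ have the prescribed spectra. Setting $G_+=R_1^2$ and $G_-=R_3^{-2}$ defines a feasible $(A,B)$. Now (F1) identifies the possible $x$ with the spectra in $\mathcal X(a,b,\eta)$. □

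**Lemma 3 (Nested pairing is optimal).** *Some matrix in $\mathcal X(a,b,0)$ has eigenvalues $x^{a,b}$. Every $X\in\mathcal X(a,b,0)$ satisfies $\operatorname{tr}\phi(X)\ge\sum_i\phi(x_i^{a,b})$ for every convex $\phi$.*

*Proof.* Write $X=H-Z$ with $Z=c_+A-c_-B$, where $A,B$ are projectors of ranks $a,b$. Apply (F4) and label each line by the values of $(A,B)$ on it. As long as possible, merge a $(1,0)$ line with a $(0,1)$ line, and a $(1,1)$ line with a $(0,0)$ line. Both projectors have rank one on each new plane.

By counting ranks, the remaining lines of types $(1,0)$, $(0,1)$, $(1,1)$, $(0,0)$ number $(a-b)_+$, $(b-a)_+$, $(a+b-r)_+$, $(r-a-b)_+$. There are therefore exactly $k$ planes.

On a plane where the two ranges make angle $\vartheta$, the matrix $Z$ has trace $c_+-c_-$ and determinant $-c_+c_-\sin^2\vartheta$. Its eigenvalues are $c_+-t$ and $t-c_-$, and $t$ ranges over exactly $[0,\underline c]$ as $\vartheta$ varies. For such $t$,

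$$c_+\ge c_+-t\ge\max\{0,c_+-c_-\}\ge\min\{0,c_+-c_-\}\ge t-c_-\ge-c_-.$$

Order the planes so that $t_1\ge\dots\ge t_k$. In $\operatorname{spec}Z$, plane $j$ then occupies positions $h+1-j$ and $h'+j$. Thus $\alpha-\operatorname{spec}Z$ equals $(y_i+t_j,\,y_{i'}-t_j)$ on the $j$th pair and equals $y$ off the pairs.

The function $t\mapsto\phi(y_i+t)+\phi(y_{i'}-t)$ is convex and symmetric about $(y_{i'}-y_i)/2$. Its minimum on $[0,\underline c]$ is therefore attained at the $\tau$ of (1). Together with (F3), this proves the inequality.

For attainment take $H=\operatorname{diag}\alpha$ and block-diagonal $A,B$. Off the pairs set $A_{ii}=\mathbf 1\{i\le a\}$ and $B_{ii}=\mathbf 1\{i>r-b\}$. On each pair choose rank-one projectors with $t=\tau$, and rotate them together so that $Z=\operatorname{diag}(c_+-\tau,\,\tau-c_-)$ there. □

**Lemma 4 (Every intermediate spectrum occurs).** *If $b<r$, then $x^{a,b}\le x^{a,b+1}$ coordinatewise. Every vector $z$ with $x^{a,b}\le z\le x^{a,b+1}$ lists the eigenvalues of a matrix in $\mathcal X(a,b,\eta)$, where $\eta=\sum_i(z_i-x_i^{a,b})$.*

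*Proof.* Appendix B.

*Proof of Theorem 1.* Let $\phi=\log\cosh$. By Lemmas 1 and 2, it suffices to show that the minimum of $\operatorname{tr}\phi$ on $\mathcal X(a,b,\eta)$ is $\sum_i\phi(z_i)$. For $\ell=0$ this is Lemma 3. For $\ell>0$, Lemma 4 gives attainment, and the lower bound remains.

Let $X=H-c_+A+F\in\mathcal X(a,b,\eta)$. There are projectors $B_0,B_1$ of ranks $b,b+1$ with $c_-B_0\preceq F\preceq c_-B_1$. Hence $X^{(0)}\preceq X\preceq X^{(1)}$ for some $X^{(j)}\in\mathcal X(a,b+j,0)$. With $\lambda$ from (2), define

$$\chi(t)=\phi(t)-\phi(\lambda)-\phi'(\lambda)(t-\lambda),\qquad \chi_\uparrow(t)=\chi(\max\{t,\lambda\}),\qquad \chi_\downarrow(t)=\chi(\min\{t,\lambda\}).$$

Then $\chi=\chi_\uparrow+\chi_\downarrow$. Both summands are convex, the first is nondecreasing, and the second is nonincreasing. Monotonicity of eigenvalues and Lemma 3 give

$$\operatorname{tr}\chi(X)\ge\operatorname{tr}\chi_\uparrow(X^{(0)})+\operatorname{tr}\chi_\downarrow(X^{(1)})\ge\sum_i\big[\chi_\uparrow(x_i^{a,b})+\chi_\downarrow(x_i^{a,b+1})\big]=\sum_i\chi(z_i).$$

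The last equality holds term by term, whether $\lambda$ lies below, inside or above the $i$th interval. Finally, $\operatorname{tr}X=\sum_iz_i$, so the affine part of $\chi$ cancels. □

### 2.3 GEOMETRY AND THE TWO-MODALITY LAW

**Proposition 1 (Explicit encoders).** *Suppose $\ell=0$. The following block-diagonal $(A,B)$ attains $L_p(a)$, and equation (5) in Appendix A turns it into an encoder. Off the pairs, set $A_{ii}=\mathbf 1\{i\le a\}$ and $B_{ii}=\mathbf 1\{i>r-b\}$. On a pair $(i,i')$, put $g=\alpha_i-\alpha_{i'}$.*

1. *If $g\ge c_++c_-$, let $A$ project onto $e_i$ and $B$ onto $e_{i'}$.*
2. *If $g\le|c_+-c_-|$, let both project onto $e_i$ when $c_+\ge c_-$, and both onto $e_{i'}$ otherwise.*
3. *In the remaining case, let $A$ project onto $\sqrt w\,e_i+\sqrt{1-w}\,e_{i'}$, where*
$$w\cosh(g-c_+)+(1-w)\cosh(g+c_+)=\cosh c_-.$$
*Let $B$ project onto the lower eigenvector of $R=e^{\operatorname{diag}\alpha}G_+e^{\operatorname{diag}\alpha}$ on this plane.*

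*In particular, for $M=2$ some optimal encoder mixes outputs only in groups of at most two.*

*Proof.* We check that $T$ in Lemma 2 has log singular values $x^{a,b}$. Outside case 3, all three factors are diagonal and this follows from (1).

In case 3, $|g-c_+|<c_-<g+c_+$, so $w\in(0,1)$. We have $\det R=e^{2(\alpha_i+\alpha_{i'}-c_+)}$, and the left side of the equation for $w$ equals $\operatorname{tr}R/(2\sqrt{\det R})$. So $R$ has eigenvalues $e^{2x}$ and $e^{2x-2c_-}$, with $x=(y_i+y_{i'})/2$. Thus $R=e^{2x}G_-$ and $T^\top T=e^{2x}I$ on the plane, as (1) requires. □

In the source paper's model the formula has a simple expression in principal angles. Following that paper, put $c_0=\frac12\log(1+2\sigma^{-2})$ and $c_1(s)=\frac12\log(1+(1-s)\sigma^{-2})$. For $s\ge s'$ define

$$c_2(s,s')=\begin{cases}c_0+\log\cos\dfrac{\arccos s'-\arccos s}{2},&\operatorname{artanh}s-\operatorname{artanh}s'\le2c_0,\\[2mm] c_1(s)+c_1(-s'),&\text{otherwise.}\end{cases}$$

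**Corollary 1 (Pairing and spreading at arbitrary overlaps).** *Let $M=2$, $\rho=0$, $s_r\ge0$ and $q=\min\{p,2r-p\}$. Then*

$$\Delta_p^\star=(r-p)_+\,c_0+\min_{0\le k\le\lfloor q/2\rfloor}\Phi(k),\qquad \Phi(k)=\sum_{i=1}^{q-2k}c_1(s_i)+\sum_{j=1}^kc_2(s_{q-2k+j},\,s_{r+1-j}). \tag{4}$$

*The sequence $\Phi$ is convex. For $q\ge2$, maximal spreading $(k=0)$ is therefore optimal if and only if*

$$c_1(s_{q-1})+c_1(s_q)\le c_2(s_{q-1},s_r).$$

*Proof.* Appendix C.

When all cosines equal $s$, we have $c_2=c_0$, and (4) becomes Proposition 2 of the source paper. The spreading criterion becomes $2c_1(s)\le c_0$, which is $s\ge s^\star$.

For unequal cosines, consider two outputs with principal angles $\theta,\theta'$. Keeping one and discarding the other costs $c_0$. In the first branch of $c_2$, mixing them saves exactly $-\log\cos\frac{\theta-\theta'}2$ nats, independently of the noise. For $r=p=4$, only three encoders need to be compared:

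* one unit on each output;
* one unit on each of outputs 1 and 2, with $(3,4)$ mixed;
* $(1,4)$ mixed and $(2,3)$ mixed.

### 2.4 UNPAIRED FILTERS

For two modalities, Theorem 1 covers every symmetric $C=U_1^\top U_2$ with $\|C\|_{\rm op}<1$, because one rotation of the target diagonalizes $C$. Unless P = NP, no efficiently computable formula covers all nonsymmetric $C$.

**Theorem 2 (Hardness without pairing).** *Let $M=2$, $\rho=0$, $\sigma^2=1$, $d=2r$ and $p=r$. Given a rational matrix $C=U_1^\top U_2$ with $\|C\|_{\rm op}<1$, it is NP-hard to compute $\Delta_r^\star$ within additive error $r^{-49}$.*

*Proof.* Appendix D gives a reduction from Max-Cut. The exponent is not optimized.

## 3 THEOREM-TARGETED EVALUATION

The source paper bounds the optimum for several instances with $r=p=3$ (its Table 14 and Appendix S). For these instances, (4) reads

$$\Delta_3^\star=c_1(s_1)+\min\{c_1(s_2)+c_1(s_3),\ c_2(s_2,s_3)\}.$$

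Table 2: Earlier enclosures and exact optima in nats. The last column evaluates the formula above.

| Cosines | $\sigma^2$ | Source enclosure | Optimal $k$ | $\Delta_3^\star$ |
|---|---|---|---|---|
| $(.85,.45,.05)$ | $.25$ | $[.9063,1.3119]$ | 1 | $1.31175$ |
| $(.75,.50,.25)$ | $.25$ | $[.8239,1.4361]$ | 1 | $1.43598$ |
| $(.90,.40,.10)$ | $.25$ | $[.8788,1.2547]$ | 1 | $1.25468$ |
| $(.80,.20,.05)$ | $.25$ | $[1.0711,1.3897]$ | 1 | $1.38964$ |
| $(.75,.50,.25)$ | $1$ | $[.4581,.5942]$ | 0 | $.59411$ |

The first row shows that the counterexample in the source paper's Proposition 3 is a global optimum. The last row is the instance it leaves open. There,

$$e^{2c_1(s_2)+2c_1(s_3)}=\frac{21}{8}<\frac{27+9\sqrt5}{16}=e^{2c_2(s_2,s_3)},$$

so spreading is optimal and $\Delta_3^\star=\frac12\log(105/32)$.

## 4 RELATED WORK AND PRECISE POSITIONING

**Linear compression.** Reduced-rank regression (Izenman, 1975) compresses the stacked inputs jointly. The distributed Karhunen–Loève transform (Gastpar et al., 2006) gives each terminal its own map. Neither ties the maps across modalities.

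**Spectra of sums and products.** Fact (F1) is Thompson's conjecture, proved by Klyachko (2000) and extended to real matrices by Alekseev et al. (2001). Fact (F2) follows from the solution of Horn's problem by Klyachko and by Knutson and Tao, surveyed by Fulton (2000).

**Majorization and water-filling.** Massey et al. (2011; 2014) use Lidskii-type inequalities and water-filling to find frame completions and perturbations that minimize all convex potentials at once. Our argument follows that general strategy. Here two perturbations of opposite sign are optimized together, which produces the nested pairs.

**Hardness on matrix manifolds.** General quadratic optimization over the Grassmannian is NP-hard (Lai et al., 2024). Theorem 2 needs a separate reduction because its objective is fixed by the encoder model. The device of forcing sign matrices with a diagonal matrix of distinct entries also appears in the Max-Cut reduction of arXiv:2612.46844.

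### 4.1 CLOSEST PRIOR THEOREMS

The closest results are Propositions 1, 2, 7 and 8 of the source paper. The model, the sum-and-difference coordinates and the extreme-point argument come from there, and Lemma 1 extends them routinely. Its equal-overlap proof applies (F4) directly, which works because $D_\pm$ are then scalar.

The new steps are the product representation in Lemma 2, the optimal spectra in Lemmas 3 and 4 with the matching water-filling bound, and the hardness reduction.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Limitations.** Theorem 1 uses exchangeability to reduce $M$ modalities to two matrices. It does not cover unequal modality weights, distinct modality covariances or nonlinear encoders. When $\ell>0$, the optimal value is explicit, but the optimal encoder is obtained through the existence statements (F1) and (F2). Theorem 2 concerns small additive error and leaves constant-factor approximation open.

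**Conclusion.** The paired-filter frontier has an explicit formula at every rank and overlap spectrum. For two modalities it is attained by single outputs and nested pairs of outputs. The equal-overlap transition is the case in which every pair has the same cost.

## A PROOF OF THE TWO-MATRIX REDUCTION

Put $P=WW^\top$ and $\Omega=(1-\rho)I_M+\rho\mathbf 1\mathbf 1^\top$. The inputs have covariance $\Omega\otimes I_d$, so $(PX_m)_m$ is independent of $((I-P)X_m)_m$. The loss is therefore $\frac12\log\det(\Sigma/\sigma^2)$, where

$$\Sigma=\sigma^2I+\sum_{m,m'}\Omega_{mm'}U_m^\top(I-P)U_{m'}.$$

Take an orthonormal basis $o_0=\mathbf 1/\sqrt M,o_1,\dots,o_n$ of $\mathbb R^M$. It diagonalizes $\Omega$, with eigenvalue $1+n\rho$ on $o_0$ and $1-\rho$ on the others. The matrices $V_j=\sum_m(o_j)_mU_m$ satisfy

$$V_0^\top V_0=I+nC,\qquad V_j^\top V_j=I-C\ \ (j\ge1),\qquad V_j^\top V_{j'}=0\ \ (j\ne j').$$

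Hence the columns of all the $Q_j=V_j(V_j^\top V_j)^{-1/2}$ together are orthonormal. Put $A=Q_0^\top PQ_0$, $B_j=Q_j^\top PQ_j$ for $j\ge1$, and $B=\frac1n\sum_{j=1}^nB_j$. Substitution gives $\Sigma/\sigma^2=S(A,B)$.

The matrices $A,B_1,\dots,B_n$ lie between $0$ and $I$ and have total trace at most $p$. Increasing them cannot increase the loss. The loss is thus at least its minimum over all such tuples with total trace exactly $p$.

The loss is concave in the tuple, so this minimum is attained at an extreme point. An extreme tuple has at most one eigenvalue in $(0,1)$, since two could be perturbed in opposite directions. It then has none, because $p$ is an integer. So $A$ is a projector, and its rank $a$ is admissible.

Fix this $A$ and minimize over $0\preceq B\preceq I$ with $\operatorname{tr}B=b+\ell/n$. The same argument gives a minimizer with at most one fractional eigenvalue, which is the stated spectrum. This proves the lower bound.

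Conversely, let $B$ have that spectrum. It is the average of projectors $B_1,\dots,B_n$, where $\ell$ of them project onto its top $b+1$ eigenvectors and the others onto its top $b$. Then

$$P=Q_0AQ_0^\top+\sum_{j=1}^nQ_jB_jQ_j^\top \tag{5}$$

is a projector of rank $a+nb+\ell=p$ that realizes $(A,B)$. □

## B PROOF THAT EVERY INTERMEDIATE SPECTRUM OCCURS

Suppose first that $a+b<r$.

**Interleaving the two sets of pairs.** Consider the sequence

$$i_0=r-b,\quad i_1=a,\quad i_2=r-b+1,\quad i_3=a-1,\quad\dots$$

and let $i_0,\dots,i_N$ be its longest initial segment inside $\{1,\dots,r\}$. These indices are distinct. The sets $\{i_j,i_{j+1}\}$ with $0\le j<N$ are the pairs of $(a,b)$ for odd $j$, and the pairs of $(a,b+1)$ for even $j$. Their transfers in (1) are

$$\tau_j=\operatorname{clip}_{[0,\underline c]}\tfrac12\big(c_++c_--|\alpha_{i_j}-\alpha_{i_{j+1}}|\big).$$

Set also $\tau_{-1}=c_-$ and $\tau_N=0$. The index intervals spanned by these sets grow with $j$, and $\alpha$ is monotone. Hence $\tau_{-1}\ge\tau_0\ge\dots\ge\tau_N$.

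For $t=(t_0,\dots,t_N)$ define $u(t)\in\mathbb R^r$ by

$$u_{i_j}=c_+-t_j\ \ (j\text{ odd}),\qquad u_{i_j}=t_j-c_-\ \ (j\text{ even}),$$

and $u_i=c_+\mathbf 1\{i\le a\}-c_-\mathbf 1\{i>r-b\}$ at all other indices. With arguments truncated to length $N+1$,

$$x^{a,b}=\alpha-u(\tau_{-1},\tau_1,\tau_1,\tau_3,\tau_3,\dots),\qquad x^{a,b+1}=\alpha-u(\tau_0,\tau_0,\tau_2,\tau_2,\dots).$$

So $x^{a,b+1}-x^{a,b}$ equals $\tau_{j-1}-\tau_j\ge0$ at $i_j$ and vanishes elsewhere. Every $z$ between the two vectors is $\alpha-u(t)$ with $t_j\in[\tau_j,\tau_{j-1}]$. Such a $t$ belongs to

$$\mathcal T=\{t:\ c_-\ge t_0\ge t_1\ge\dots\ge t_N\ge0,\ \ t_1\le\underline c\},$$

where $t_1$ is read as $0$ if $N=0$. For every $t\in\mathcal T$, the vector $u(t)$ is nonincreasing.

**Realizing $u(t)$.** Call $t\in\mathcal T$ *realizable* if $u(t)=\operatorname{spec}(c_+A-F)$, where $A$ is a rank-$a$ projector and $F$ has eigenvalues $c_-$ ($b$ times), some $\eta'\in[0,c_-]$, and zeros. Since $u$ is affine, (F2) shows that the realizable points form a convex set.

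Every $t\in\mathcal T$ is a convex combination of points of $\mathcal T$ that satisfy

$$t_1=\dots=t_J=\underline c,\qquad t_{J+1}=\dots=t_N=0$$

for some $0\le J\le N$. To see this, write $t_0=(1-w)t_1+wc_-$ with $w\in[0,1]$. Then decompose $(t_1,\dots,t_N)$ into the vertices of its simplex, keeping $w$ fixed.

We realize each of these special points with diagonal matrices. Let $A$ project onto the first $a$ coordinates. Start with $F$ equal to $c_-$ on the last $b$ coordinates and zero elsewhere. For each odd $j<J$, move the entry $c_-$ of $F$ from $i_{j+1}$ to $i_j$. The two affected entries of $c_+A-F$ become

$$\{c_+-c_-,\,0\}=\{c_+-\underline c,\ \underline c-c_-\},$$

as required. It remains to place $\eta'$.

* If $J$ is even, put $\eta'=c_--t_0$ at $i_0$. That entry of $c_+A-F$ becomes $t_0-c_-$.
* If $J$ is odd, then $t_0\ge\underline c$. Put $\eta'=\underline c+c_--t_0\in[0,c_-]$ at $i_J$. The entries at $i_J$ and $i_0$ become $(c_+-\underline c)+(t_0-c_-)$ and $0$. Either $\underline c=c_+$ or $\underline c=c_-=t_0$, so one bracket vanishes. The two entries are thus $c_+-\underline c$ and $t_0-c_-$ in some order.

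Hence all of $\mathcal T$ is realizable. Conjugate $A$ and $F$ so that $c_+A-F=\operatorname{diag}u(t)$, and take $H=\operatorname{diag}\alpha$. Then $H-c_+A+F=\operatorname{diag}z$, and comparing traces gives $\eta'=\eta$.

**The case $a+b\ge r$.** The argument above applies to any nonincreasing vector $\alpha$. Put $\tilde\alpha_i=c_+-c_--\alpha_{r+1-i}$. Definition (1) gives $\tilde x^{\,r-a,r-b}_{r+1-i}=-x_i^{a,b}$ for all $a,b$.

Since $(r-a)+(r-b-1)<r$, the first case applies to $(\tilde\alpha,r-a,r-b-1)$. It yields the coordinatewise inequality and a matrix $\tilde X=\tilde H-c_+\tilde A+\tilde F$ with eigenvalues $-z$. Then

$$-\tilde X=\big((c_+-c_-)I-\tilde H\big)-c_+(I-\tilde A)+(c_-I-\tilde F)$$

has eigenvalues $z$ and lies in $\mathcal X(a,b,\eta)$, where the trace again determines $\eta$. □

## C PROOF OF THE TWO-MODALITY LAW

Here $c_\pm=c_0$, $\alpha_i=\operatorname{artanh}s_i\ge0$, $b=p-a$ and $\eta=0$. Thus

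$$L_p(a)=(r-p/2)c_0+\frac12\sum_i\log\frac{\cosh x_i^{a,b}}{\cosh\alpha_i}.$$

**Reduction to $a\ge b$.** If $a<b$, the matrix constructed in Lemma 3 has $b-a$ unpaired coordinates of type $(0,1)$. Changing them to type $(1,0)$ gives a matrix in $\mathcal X(b,a,0)$. This replaces $\alpha_i+c_0$ by $\alpha_i-c_0$, which does not increase $\cosh$. Hence $L_p(b)\le L_p(a)$.

**Evaluation.** For $a\ge b$, the number of pairs is $k=\min\{p,r\}-a$, and it ranges over $0,\dots,\lfloor q/2\rfloor$. The first $a-b=q-2k$ indices have $x_i=\alpha_i-c_0$. The pairs are $(q-2k+j,\,r+1-j)$ for $1\le j\le k$. All other indices have $x_i=\alpha_i$.

Each of the first $q-2k$ indices contributes

$$\tfrac12\log(\cosh c_0-s_i\sinh c_0)=c_1(s_i)-c_0/2.$$

A pair with $\alpha_i-\alpha_{i'}>2c_0$ has $\tau=0$ and likewise contributes $c_1(s_i)+c_1(-s_{i'})-c_0$. For any other pair, both entries equal $(\alpha_i+\alpha_{i'})/2$. With $\theta_i=\arccos s_i$ we have $1/\cosh\alpha_i=\sin\theta_i$, so

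$$\frac{\cosh^2\frac{\alpha_i+\alpha_{i'}}2}{\cosh\alpha_i\cosh\alpha_{i'}}=\frac{1+\cos\theta_i\cos\theta_{i'}+\sin\theta_i\sin\theta_{i'}}2=\cos^2\frac{\theta_{i'}-\theta_i}2.$$

In both cases the pair contributes $c_2(s_i,s_{i'})-c_0$. The constants sum to $(r-p/2-q/2)c_0=(r-p)_+c_0$, which proves (4).

**Convexity.** Let $\psi(a)=\sum_i\log\cosh x_i^{a,p-a}$. Take the direct sum of matrices attaining $\psi(a-1)$ and $\psi(a+1)$. It belongs to $\mathcal X(2a,2b,0)$ for the length-$2r$ vector that lists each $\alpha_i$ twice. For that vector and those ranks, (1) lists each $x_i^{a,b}$ twice. Lemma 3 therefore gives $\psi(a-1)+\psi(a+1)\ge2\psi(a)$.

So $\Phi$ is convex, and $k=0$ is optimal exactly when $\Phi(0)\le\Phi(1)$. This is the stated criterion. □

## D PROOF OF HARDNESS WITHOUT PAIRING

Let $r=2\nu$. For an $r\times r$ matrix $K$, let $\mu(K)$ be the maximum of $\|\Pi K-K\Pi\|_F^2$ over rank-$\nu$ projectors $\Pi$. All implied constants below are absolute.

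**Step 1: the frontier at small overlap.** Let $C=\epsilon K$ with $\|K\|_{\rm op}\le1$ and $0<r\epsilon\le1/576$. We show that

$$2\Delta_r^\star=\nu\log3-\tfrac12\epsilon^2\mu(K)+O(r^{3/2}\epsilon^{5/2}). \tag{6}$$

The residual covariance $\Sigma=I+\sum_mU_m^\top(I-P)U_m$ lies between $I$ and $3I$. Hence

$$\log\det\Sigma=\min_{I/3\preceq G\preceq I}\{\operatorname{tr}(G\Sigma)-\log\det G-r\}.$$

Put $\hat G=G\oplus G$ and $\hat K=\begin{pmatrix}0&K\\K^\top&0\end{pmatrix}$. The matrix $\sum_mU_mGU_m^\top$ has the same spectrum as $\hat G+\epsilon\hat G^{1/2}\hat K\hat G^{1/2}$. Let $\Lambda_\epsilon(G)$ be the sum of its $r$ smallest eigenvalues. Minimizing over $P$ first, by Ky Fan's principle, gives

$$2\Delta_r^\star=\min_{I/3\preceq G\preceq I}\Psi_\epsilon(G),\qquad \Psi_\epsilon(G)=\operatorname{tr}G+\Lambda_\epsilon(G)-\log\det G-r.$$

Let $g_1\le\dots\le g_r$ be the eigenvalues of $G$. Put $g_i^0=1/3$ for $i\le\nu$ and $g_i^0=1$ otherwise. Since $(-\log)''\ge1$ on $(0,1]$,

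$$\Psi_0(G)=\sum_i\big(g_i/g_i^0-\log g_i-1\big)\ge\nu\log3+\tfrac12\sum_i(g_i-g_i^0)^2,$$

with equality at $g=g^0$. Weyl's inequality gives $|\Psi_\epsilon-\Psi_0|\le r\epsilon$. Every minimizer of $\Psi_\epsilon$ thus satisfies $|g_i-g_i^0|\le2\sqrt{r\epsilon}\le1/12$.

Fix any $G$ satisfying these bounds. The circle with center $3/8$ and radius $7/24$ encloses the $r$ lowest eigenvalues of $\hat G$ and stays at distance at least $1/4$ from its spectrum. For complex $|\epsilon|\le1/8$, the sum of the enclosed perturbed eigenvalues is therefore analytic and bounded by $r$. Write $K$ in an eigenbasis of $G$. Second-order perturbation theory (Kato, 1966, Chapter II, §2) and Cauchy's estimate give

$$\Lambda_\epsilon(G)=\Lambda_0(G)-\epsilon^2\sum_{i\le\nu<j}\frac{g_ig_j}{g_j-g_i}\big(K_{ij}^2+K_{ji}^2\big)+O(r\epsilon^3).$$

The linear term vanishes because $\hat K$ has zero diagonal blocks. Each fraction is $\frac12+O(\sqrt{r\epsilon})$. The unweighted sum equals $\|\Pi K-K\Pi\|_F^2\le r$, where $\Pi$ projects onto the lowest $\nu$ eigenvectors of $G$.

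Evaluating at a minimizer of $\Psi_\epsilon$ gives the lower bound in (6). Evaluating at $G=I-\frac23\Pi$, with $\Pi$ attaining $\mu(K)$, gives the upper bound.

**Step 2: encoding Max-Cut.** Take a simple graph with $\nu$ vertices, $m$ edges and maximum cut $\kappa$. Computing $\kappa$ is NP-hard (Garey et al., 1976). Let $Z_0$ be skew-symmetric, with $(Z_0)_{ij}=1$ for each edge $i<j$ and zeros at nonedges. Define

$$Z=Z_0\oplus Z_0,\qquad H=8\nu^3\operatorname{diag}(1,\dots,\nu,-1,\dots,-\nu),\qquad K_0=H+Z.$$

Then $\|Z\|_F^2=4m\le2\nu^2$ and $\|K_0\|_{\rm op}\le9\nu^4$. Put $J=2\Pi-I$ and

$$R_H(J)=\tfrac14\|JH+HJ\|_F^2,\qquad R_Z(J)=\tfrac14\|JZ+ZJ\|_F^2.$$

The parallelogram law and the orthogonality of symmetric and skew-symmetric matrices give

$$\|\Pi K_0-K_0\Pi\|_F^2=\|H\|_F^2+4m-R_H(J)-R_Z(J).$$

For $\xi\in\{\pm1\}^\nu$, the matrix $J_\xi=\begin{pmatrix}0&\operatorname{diag}\xi\\ \operatorname{diag}\xi&0\end{pmatrix}$ is feasible. It has $R_H(J_\xi)=0$ and $R_Z(J_\xi)=4(m-\operatorname{cut}\xi)$. Hence $\min(R_H+R_Z)\le4(m-\kappa)\le2\nu^2$.

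Let $J$ minimize $R_H+R_Z$, and let $\omega$ be the sum of $J_{ij}^2$ over $|i-j|\ne\nu$. Then

$$16\nu^6\omega\le\tfrac14\sum_{i,j}(H_{ii}+H_{jj})^2J_{ij}^2=R_H(J)\le2\nu^2.$$

Choose $\xi_i$ to be the sign of $J_{i,i+\nu}$. The rows of $J$ are unit vectors, and $(1-|t|)^2\le1-t^2$ for $|t|\le1$. It follows that $\|J-J_\xi\|_F^2\le2\omega\le1/(4\nu^4)$. Since $R_Z(J)=\frac12\|Z\|_F^2+\frac12\langle JZ,ZJ\rangle$,

$$|R_Z(J)-R_Z(J_\xi)|\le\|Z\|_F^2\,\|J-J_\xi\|_{\rm op}\le1.$$

So $\min(R_H+R_Z)\ge4(m-\kappa)-1$, and

$$4\kappa\le\mu(K_0)-\|H\|_F^2\le4\kappa+1. \tag{7}$$

**Step 3: recovering the cut.** Take $K=K_0/(9\nu^4)$ and $\epsilon=\nu^{-20}$. The matrix $C=\epsilon K$ is rational and has polynomial size. By (6),

$$\mu(K_0)=162\,\nu^{48}\big(\nu\log3-2\Delta_r^\star\big)+O(\nu^{-1/2}).$$

An error of $r^{-49}$ in $\Delta_r^\star$ changes the right side by $O(1/\nu)$. For all $\nu$ above an absolute constant, we thus obtain $\mu(K_0)$ within $1$, and (7) determines $\kappa$. Smaller graphs are solved by enumeration. □
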